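# Sharp Length Generalization for Hidden Markov Models and Selective Linear RNNs via Differencing

Claude

*Autonomous unpublished manuscript*

## Abstract

Two hidden Markov models with $s$ states that agree exactly on sequences of length $2s-1$ agree at every length. We determine what happens when they agree only approximately. If their total variation distance at length $L\ge 4s$ is $\varepsilon$, then at length $T\ge L$ it is at most $(CT/L)^{2s-1}\varepsilon$ for an absolute constant $C$, and the exponent is optimal. No conditioning, observability or mixing assumption is needed. We also find the growth rate just beyond the training length, and prove the corresponding bounds for linear recurrent networks with input-dependent transitions. The proof controls products of noncommuting matrices by bounding one-step differences along a chain of seminorms.

## 1 Introduction

Sequence models are trained on short sequences and then run on long ones. For models with a finite-dimensional linear state, linear algebra gives a reason to expect this to work: agreement with the target on all short sequences forces agreement on all sequences. For hidden Markov models (HMMs), this observation goes back to Blackwell and Koopmans (1957).

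Training never produces exact agreement, and the usual way to make the argument robust is to invert a matrix of short-sequence statistics. The resulting bounds depend on its smallest singular value, which can be arbitrarily small even with two states. This leaves a basic question: **if a model has error $\varepsilon$ at the training length $L$, how large can its error be at length $T$?**

Our question is motivated by the work of Marsden et al. (2024) on linear dynamical systems. They show that subtracting previous outputs suppresses slow modes, so that the distant past contributes little and a short context suffices. Their argument treats the eigenvalues of a single transition matrix one at a time. An HMM or a selective recurrent network has one matrix per token, and these matrices need not share any eigenvector.

In this setting, we construct a short chain of seminorms in which the one-step difference of each is bounded by the one before it. The error on long sequences is then controlled by the error on short ones, at the optimal rate.

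### 1.1 Our Contributions

Throughout, $C$ denotes an absolute constant whose value may change between statements.

An **HMM with $s$ states** over a finite alphabet $\Sigma$ consists of a probability vector $\pi$ and nonnegative $s\times s$ matrices $(M_a)_{a\in\Sigma}$ whose sum is row-stochastic. It begins with the word $w$ with probability
$$\mathsf P(w)=\pi^\top M_{w_1}\cdots M_{w_t}\mathbf 1 .$$
This includes the common convention in which emissions depend only on the current state. For two HMMs, let $\mathrm{TV}_t$ be the total variation distance between the laws of their first $t$ symbols. The **amplification** $\mathrm{Amp}_s(L,T)$ is the least constant such that
$$\mathrm{TV}_T\le \mathrm{Amp}_s(L,T)\cdot \mathrm{TV}_L$$
for all pairs of $s$-state HMMs over all finite alphabets.

**Theorem 1.** *Let $T\ge L\ge 4s$.*

*(a) We have*
$$\Big(\frac{T}{8L}\Big)^{2s-1}\le \mathrm{Amp}_s(L,T)\le\Big(\frac{CT}{L}\Big)^{2s-1}.$$

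*(b) If $s\ge3$ and $T=(1+\eta)L$ with $s^2/L^2\le\eta\le1$, then*
$$s^{-1}e^{s\sqrt\eta/8}\le \mathrm{Amp}_s(L,T)\le s^{C}e^{Cs\sqrt\eta}.$$

Thus the test error is linear in the training error, however degenerate the models are. Extrapolating by a fraction $1/s^2$ of the training length costs only a polynomial factor, while doubling the length can cost $e^{\Theta(s)}$. With an extra factor $C^{s^2}$, the upper bound in (a) holds for all $L\ge 2s-1$, so it contains the classical exact statement.

Next, a **selective linear RNN** of dimension $d$ computes
$$h_t=A(x_t)h_{t-1}+b(x_t),\qquad y_t=D(x_t)h_t+c(x_t)$$
from a fixed $h_0\in\mathbb R^d$. The coefficients are arbitrary functions of the token, as in the recurrence of Mamba (Gu and Dao, 2023). Let the tokens be i.i.d. from a distribution $\mu$ on $\Sigma$. For two such models with outputs $y_t$ and $y_t'$, put
$$R_L=\Big(\frac1L\sum_{t=1}^L\mathbb E\|y_t-y_t'\|^2\Big)^{1/2}.$$
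The growth rate of a model is $\rho=\limsup_t(\mathbb E\|A(x_t)\cdots A(x_1)\|^2)^{1/(2t)}$. In particular, $\rho\le1$ whenever all transitions are nonexpansive in a common norm.

**Theorem 2.** *Consider two selective linear RNNs of dimension $d$.*

*(a) If both have $\rho\le1$ and $T\ge L\ge4d+2$, then $R_T\le(CT/L)^{2d}R_L$. The exponent is optimal, even for diagonal transitions that ignore the input.*

*(b) If both have $\rho\le e^{-1/\tau}$ with $\tau\ge1$, and $L\ge C\tau(d+\log\tau)$, then $R_T\le3R_L$ for every $T\ge L$. This conclusion can fail when $L<d\tau/9$.*

So input dependence does not increase the worst-case exponent. For models that forget, a training length of about $d$ forgetting times controls every test length.

These bounds hold for any trained model in the class, whichever algorithm produced it. They also nearly determine how many short sequences are needed to learn the law of a long one.

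**Theorem 3.** *Let $T\ge L\ge4s$ and $0<\varepsilon\le1/2$. A learner receives independent length-$L$ samples from an unknown $s$-state HMM. It must estimate the length-$T$ law within total variation $\varepsilon$, with probability at least $2/3$. With $\varepsilon_0=\varepsilon/\mathrm{Amp}_s(L,T)$,*
$$O\big(s^2|\Sigma|\,\varepsilon_0^{-2}\log(sL|\Sigma|/\varepsilon_0)\big)$$
*samples suffice. If $\varepsilon\le16^{-s}$, then at least $(T/L)^{4s-3}/(18s)$ samples are necessary, even for a binary alphabet.*

For fixed $s$, $\Sigma$ and $\varepsilon$, the upper bound is $O((T/L)^{4s-2}\log T)$. A gap of one power of $T/L$, and a logarithm, remains in this result.

### 1.2 Related Work

Exact identification from short sequences is classical (Blackwell and Koopmans, 1957; Paz, 1971). Recent work proves length generalization from exact fits for automata and restricted transformer programs (Chen, Ma and Li, 2025), and for structured recurrent models (Ahuja and Mansouri, 2024). Cohen-Karlik et al. (2023) and Kamber and Parhi (2026) study extrapolation in time-invariant linear RNNs. Marsden et al. (2024) bound the regret of a short-context predictor against a long-context one, which is a different quantity from ours.

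For HMMs, spectral methods convert errors in short marginals into errors in long ones (Hsu, Kakade and Zhang, 2012). Fanizza et al. (2023, revised 2026) extend this to general finitely correlated states. Both assume lower bounds on singular values, and they give better bounds than ours for well-conditioned models. Sharan et al. (2018) need no conditioning, but they control the average next-symbol error rather than the joint law. To our knowledge, no linear bound on $\mathrm{TV}_T$ in terms of $\mathrm{TV}_L$ was known uniformly over $s$-state HMMs.

For a one-letter alphabet, our question concerns exponential sums. There, the long-range bound is a form of Turán's inequality (Turán, 1984; Nazarov, 1993), and the short range was studied by Chen and Price (2019). We claim no novelty in that case. The closest noncommutative result we know is due to Bochi (2003). It bounds products of $n$ matrices of size $n$ through their joint spectral radius, with a dimension-dependent constant. Our Lemma 6 is an inequality of this kind that also covers sums over words and has the sharp dependence on length.

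Several tools are borrowed. Discounted norms go back to Rota and Strang (1960), and were used for weighted automata by Balle, Gourdeau and Panangaden (2017). Our chain is built from Peetre's $K$-functional (Bergh and Löfström, 1976). The lower bounds use moment matching, as in mixture estimation (Heinrich and Kahn, 2018).

## 2 Background and Setting

### 2.1 Rank and the Error Metric

Let $\Sigma$ be finite, let $Y$ be a real normed space, and let $f:\Sigma^*\to Y$. We think of $f$ as the difference between a model and its target. Its **rank** is the dimension of
$$V=\operatorname{span}\{\,w\mapsto f(uw)\;:\;u\in\Sigma^*\}.$$
For scalar $f$, this is the rank of the Hankel matrix. The space $V$ is closed under the shifts $(S_ag)(w)=g(aw)$.

**Definition 4.** Fix $p\in[1,\infty]$. For $g\in V$, let
$$e_t(g)=\big\|(\|g(w)\|)_{w\in\Sigma^t}\big\|_p,\qquad N_L(g)=\big\|(e_t(g))_{0\le t<L}\big\|_p,\qquad \mathrm{Err}_L(g)=L^{-1/p}N_L(g).$$
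We call $f$ **marginally stable** if $\limsup_t e_t(f)^{1/t}\le1$.

The choices $p=1,2,\infty$ correspond to total variation, mean squared error and worst-case error. Since $e_t(S_ag)\le e_{t+1}(g)$, marginal stability passes from $f$ to every element of $V$.

### 2.2 Differencing

A mode with eigenvalue $\alpha\in[0,1]$ gives weight $\alpha^t$ to the input $t$ steps ago. Predicting $y_t-y_{t-1}$ multiplies these weights by $\alpha-1$, and a second difference does so again. Marsden et al. (2024) use this to bound the total weight beyond lag $L$: fast modes have decayed by then, and sufficiently slow modes are suppressed by the differences.

In our setting, the role of $\alpha$ is played by an operator on seminorms. For a seminorm $K$ on $V$, define
$$(\mathcal AK)(g)=\big\|(K(S_ag))_{a\in\Sigma}\big\|_p .$$
This is again a seminorm, and $\mathcal Ae_t=e_{t+1}$. The operator $\mathcal A$ is monotone, positively homogeneous and subadditive. The analogue of a difference is $\mathcal AK-K$.

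## 3 Training on Short Sequences: Length Generalization for Models of Finite Rank

All our upper bounds follow from one inequality.

**Theorem 5.** *Let $f$ be marginally stable with rank at most $n$, and let $T\ge L\ge2n$. For every $p\in[1,\infty]$,*

$$\text{(a)}\qquad \mathrm{Err}_T(f)\le C^n\,(T/L)^{n-1}\,\mathrm{Err}_L(f),$$

$$\text{(b)}\qquad \mathrm{Err}_T(f)\le(2n)^C\exp\Big(Cn\sqrt{\frac{T-L}{L}}+\frac{Cn^2}{L}\Big)\,\mathrm{Err}_L(f).$$

*For $n\le L<2n$, part (a) holds with $C^{n^2}$ in place of $C^n$.*

The constants do not depend on $\Sigma$, $Y$, $p$ or any representation of $f$. The proof is in Appendix A. Appendices B and C apply the theorem to HMMs and RNNs.

### 3.1 High Level Proof Overview

Let $U$ be the norm that discounts the error at length $t$ by $(1+\gamma)^{-t}$. Directly from the definition, $\mathcal A^kU\le(1+\gamma)^kU$. We improve this exponential bound to a polynomial one.

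To do so, we construct seminorms $0=K_0,K_1,\dots,K_m$, with $K_m$ comparable to $U$, such that
$$\mathcal AK_i-K_i\le32\gamma\,K_{i-1}$$
up to an arbitrarily small multiple of $K_i$. Each difference gains a factor of order $\gamma$ and moves one step down the chain. Each link also yields a new linearly independent vector of $V$, so $m\le n$. Hence $\mathcal A^kU/U$ is bounded by a polynomial of degree $n-1$ in $\gamma k$.

For $\gamma$ of order $n/L$, the discount beats this polynomial by time $L$. The lengths beyond $L$ then contribute at most half of $U$, so the training error controls $U$. This gives (a).

For (b), we start discounting only after a suitably chosen length. A chain with $m$ links forces the unit balls of two norms to differ in volume by a factor of about $e^{m^2}$. Part (a) limits how fast these volumes can change. Near the training length, the chain therefore has only about $n\sqrt{(T-L)/L}$ links.

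## 4 Tightness

With one autoregressive term, the guarantee of Marsden et al. (2024) excludes a band of slow modes, including those with memory comparable to $T$. Such modes also give our lower bounds.

### 4.1 Hidden Markov Models

**Theorem 1(a).** Put $r=2s-1$ and $h=1/(2T)$. Let $B_\theta$ be the i.i.d. Bernoulli($\theta$) process. Give $B_{jh}$ the weight $2^{1-r}\binom rj$ for $0\le j\le r$. Let $\mathsf P$ be the mixture over even $j$, and $\mathsf Q$ the mixture over odd $j$. Both are stationary $s$-state HMMs, and
$$\mathsf P-\mathsf Q=-2^{1-r}\int_{[0,h]^r}\partial_\theta^rB_\theta\big|_{\theta=\theta_1+\dots+\theta_r}\,d\theta_1\cdots d\theta_r .$$
On words of length $L$, the product rule gives $\|\partial_\theta^rB_\theta\|_1\le(2L)^r$. Hence $\mathrm{TV}_L\le(hL)^r$.

At length $T$, evaluate on the all-zero word. Since $T\ge2r$ and $(1-rh)^T\ge2^{-r}$,
$$\mathrm{TV}_T\ge2^{1-r}h^r(T/2)^r(1-rh)^T\ge(hT/8)^r .$$
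The ratio is at least $(T/(8L))^r$. ∎

**Theorem 1(b).** Let $k$ be the largest odd integer at most $s-2$, so that $k\ge s/4$. Fix $\beta\in(0,1)$. State $j\in\{0,\dots,k\}$ emits 0 and stays put with probability $\beta^j$. Otherwise it emits 1 and moves to an absorbing state that always emits 1.

With $\mathrm{Ch}_k$ the Chebyshev polynomial, write
$$\phi(t)=\mathrm{Ch}_k\Big(\frac{1-\beta^t}{1-\beta^L}\Big)=\sum_{j=0}^kc_j\beta^{jt}.$$
Then $\sum_jc_j=\phi(0)=0$. Start $\mathsf Q$ from the uniform distribution on $\{0,\dots,k\}$, and start $\mathsf P$ from that distribution plus $\zeta c$ for a small $\zeta>0$. This gives $\mathsf P(0^t)-\mathsf Q(0^t)=\zeta\phi(t)$.

The variation of $\mathrm{Ch}_k$ on $[0,1]$ is $k$, so
$$\mathrm{TV}_L=\frac\zeta2\Big(|\phi(L)|+\sum_{t=1}^L|\phi(t)-\phi(t-1)|\Big)\le\frac{\zeta(k+1)}2 .$$
Also $\mathrm{TV}_T\ge\zeta\phi(T)$. As $\beta\to1$, we have $\phi(T)\to\mathrm{Ch}_k(1+\eta)\ge\frac12e^{k\sqrt\eta/2}$, which gives the bound. ∎

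### 4.2 Recurrent Networks

**Theorem 2(a).** For $1\le j\le2d$, let $h_t(j)=\beta^jh_{t-1}(j)+1-\beta^j$ with $h_0=0$, so that $h_t(j)=1-\beta^{jt}$. One model outputs the sum of $\binom{2d}jh_t(j)$ over odd $j$, and the other outputs the sum over even $j$. Their difference is $(1-\beta^t)^{2d}$. As $\beta\to1$, the ratio $R_T/R_L$ has a limit of at least $(T/L)^{2d}/\sqrt{4d+1}$. ∎

**Theorem 2(b).** Let $\beta=e^{-1/\tau}$. For $1\le j\le d$, let $h_0(j)=0$ and
$$h_t(j)=\beta h_{t-1}(j)+(1-\beta)h_{t-1}(j-1),$$
with the convention $h_t(0)=1$. This model has $\rho=\beta$, and its output $h_t(d)=\Pr[\mathrm{Bin}(t,1-\beta)\ge d]$ tends to 1. Against the zero model, $R_T\to1$ while $R_L\le(eL/(d\tau))^d$. The latter is below $1/3$ when $L<d\tau/9$. ∎

### 4.3 Sample Complexity

**Theorem 3.** Put $r=2s-1$ and $\beta=2^{-1/T}$. Use the initial weights $2^{1-r}\binom rj$, on even $j\le r$ for $\mathsf P$ and on odd $j\le r$ for $\mathsf Q$. State $j$ emits 0 and stays put with probability $\beta^{j+1}$. Otherwise it emits 1 and redraws the state from the initial distribution.

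The waiting times for successive ones are i.i.d. They exceed $t$ with probability $F_+(\beta^t)$ under $\mathsf P$ and $F_-(\beta^t)$ under $\mathsf Q$, where
$$F_\pm(x)=2^{-r}x\big[(1+x)^r\pm(1-x)^r\big].$$
Thus $\mathrm{TV}_T\ge F_+(\frac12)-F_-(\frac12)=4^{-r}>2\varepsilon$.

The functions $F_\pm$ are distribution functions on $[0,1]$. Put $x_0=\beta^L\ge\frac12$ and $\delta=1-x_0\le L/T$. A waiting time censored above $L$ is a function of $\max(X,x_0)$, where $X\sim F_\pm$. On $[x_0,1]$,
$$|F_+'-F_-'|\le2^{1-r}r\delta^{r-1},\qquad F_-'\ge2^{1-r}r,\qquad F_-(x_0)\ge2^{1-r}rx_0^2 .$$
The KL divergence between the censored laws is therefore at most the $\chi^2$ divergence
$$\int_{x_0}^1\frac{(F_+'-F_-')^2}{F_-'}+\frac{(F_+(x_0)-F_-(x_0))^2}{F_-(x_0)}\le2^{1-r}(r+1)\delta^{2r-1}.$$

A length-$L$ sample is determined by the censored waiting times up to the first one that exceeds $L$. Under $\mathsf P$, their expected number is $1/F_+(x_0)\le2^r$. By Wald's identity and data processing, one sample has KL divergence at most $4s\,\delta^{4s-3}$.

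A successful learner distinguishes $\mathsf P$ from $\mathsf Q$ with probability $2/3$. By Pinsker's inequality, this requires total divergence at least $2/9$, which gives the bound. ∎

## 5 Discussion

We determined the exact exponent of worst-case error amplification for HMMs and selective linear RNNs. For HMMs we also determined the growth rate near the training length. Poor conditioning may prevent recovery of the parameters, but it cannot make the amplification unbounded.

The results require both the model and the target to have finite rank, so they do not cover deep networks with nonlinear layers. The learner in Theorem 3 is not computationally efficient. We have not closed the gap between the sample exponents $4s-3$ and $4s-2$.

## A General Length Generalization

Assume $f\ne0$. Inequalities between seminorms are meant pointwise on $V$, and $B_U$ denotes the unit ball of a norm $U$.

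For positive, exponentially decaying weights $(\omega_t)_{t\ge0}$, marginal stability makes $U(g)=\|(\omega_te_t(g))_t\|_p$ a finite norm on $V$. Exchanging the two $\ell_p$ norms gives
$$\mathcal A^kU(g)=\|(\omega_te_{t+k}(g))_t\|_p. \tag{1}$$
In particular, if $\omega_t\le\lambda\omega_{t+1}$ for all $t$, then $\mathcal AU\le\lambda U$. Identity (1) also holds for the zero-one weights defining $N_L$.

Both parts of Theorem 5 rest on the following lemma, proved in Section A.3.

**Lemma 6 (Difference chain).** *Let $U,W$ be norms on $V$ with $\mathcal AU\le\lambda U$ and $\mathcal AW\le\nu W$, where $\lambda,\nu\ge1$. There are $m\le n$ and seminorms $K_0=0$ and $K_1,\dots,K_m\le U$ such that $U\le16K_m$ and*
$$\mathcal AK_i-\nu K_i\le32(\lambda-1)K_{i-1}\qquad(1\le i\le m). \tag{2}$$
*Consequently, for every $k\ge0$,*
$$\mathcal A^kU\le16\,\nu^k\sum_{j<m}\frac{(32(\lambda-1)k)^j}{j!}\;U. \tag{3}$$
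*If moreover $U\le W$, then*
$$m\le1+\log(5n)+\sqrt{\log(\operatorname{vol}B_U/\operatorname{vol}B_W)}. \tag{4}$$

### A.1 Proof of Theorem 5(a)

Set $\gamma=512n/L$ if $L\ge2n$, and $\gamma=200^n$ if $n\le L<2n$. Let $\lambda=1+\gamma$.

Let $U$ have weights $\lambda^{-t}$, and let $W$ have weights $\nu^{-t}$ with $\nu>1$. Apply (3), bound $m$ by $n$, and let $\nu\downarrow1$. For $x\ge n$ we have $\sum_{j<n}x^j/j!\le e^n(x/n)^{n-1}$. Hence, for every $T\ge L$ and $0\le k\le T$,
$$\mathcal A^kU\le G(T)\,U,\qquad G(T)=16e^n(32\gamma T/n)^{n-1}.$$

We check that $\lambda^{-L}G(L)\le\frac12$.

- If $L\ge2n$, then $\lambda^L\ge257^{2n}\ge2^{16n}$, while $G(L)=16e^n2^{14(n-1)}$.
- If $n\le L<2n$, then $\lambda^L\ge\gamma^n$, while $G(L)\le(64e)^n\gamma^{n-1}/4\le\gamma^n/4$.

Splitting $U$ at length $L$ and using (1),
$$U\le N_L+\lambda^{-L}\mathcal A^LU\le N_L+\tfrac12U .$$
Therefore $U\le2N_L$.

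Put $b=\lceil1/\gamma\rceil$, so that $N_b\le eU$. Cover $\{0,\dots,T-1\}$ by at most $2\gamma T$ blocks of length $b$. The block starting at $k<T$ has $\ell_p$ error $\mathcal A^kN_b\le eG(T)U$. Thus
$$N_T\le(2\gamma T)^{1/p}\cdot2eG(T)N_L,\qquad\text{and so}\qquad \mathrm{Err}_T\le4e\gamma L\,G(T)\,\mathrm{Err}_L .$$
Substituting either value of $\gamma$ proves the claim. ∎

The proof applies to all of $V$. In particular, there is an absolute $C_0\ge1$ such that
$$N_T\le(C_0T/L)^nN_L\qquad(T\ge L\ge2n), \tag{5}$$
and $N_L$ is a norm for $L\ge2n$.

### A.2 Proof of Theorem 5(b)

Put $\Delta=T-L$. It suffices to prove the stated bound for $N_{L+\Delta}/N_L$, which is nondecreasing in $\Delta$.

Let $\Gamma\ge8$ be an absolute constant, fixed in Step 3. We may increase $\Delta$ to at least $\lceil\Gamma^2n^2/L\rceil$, because this adds only $O(1+n^2/L)$ to $n\sqrt{\Delta/L}$. If now $\Delta>L$, then (5) gives the claim. So assume
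$$\Gamma^2n^2/L\le\Delta\le L,$$
which implies $L\ge\Gamma n$. The constants $C_1,\dots,C_4$ below do not depend on $\Gamma$.

**Step 1: a length after which volumes change slowly.** Let $t_0=\lceil L/4\rceil\ge2n$ and $\Phi(u)=-\log\operatorname{vol}B_{N_u}$. By (5), for $u\ge t_0$,
$$\Phi(u)-\Phi(t_0)\le n^2\log(4C_0u/L)\le4C_0n^2u/L .$$
Put $\kappa=C_1n^2/L$ with $C_1=17C_0$. For $u>L/2$ we have $u-t_0\ge u/4$, so $\Phi(u)-\kappa u<\Phi(t_0)-\kappa t_0$.

The maximum of $\Phi(u)-\kappa u$ over integers $u\ge t_0$ is therefore attained at some $t\le L/2$. For this $t$,
$$\Phi(t+k)-\Phi(t)\le\kappa k\qquad\text{for all }k\ge0. \tag{6}$$

**Step 2: bounding the discounted tail.** For $0<\gamma\le1$, let $U_\gamma$ have weights $\omega_j=e^{-\gamma\max(j-t,0)}$. Then $N_t\le U_\gamma\le U_{\gamma/2}$ and $\mathcal AU_\gamma\le e^\gamma U_\gamma$. Let $k(\gamma)$ be the least $k\ge0$ with
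$$U_\gamma\le(1+1/n)N_{t+k}.$$

Apply Lemma 6 to $U_\gamma$ and $U_{\gamma/2}$, and let $m$ be the length of the chain. We have $32(e^\gamma-1)\le64\gamma$ and $\sum_{j<m}(64\gamma k)^j/j!\le256^me^{\gamma k/4}$. By (1) and (3),
$$U_\gamma\le N_{t+k}+e^{-\gamma k}\mathcal A^kU_\gamma\le N_{t+k}+16\cdot256^me^{-\gamma k/4}U_\gamma .$$
Making the last coefficient at most $1/(n+1)$ shows that $k(\gamma)$ is finite, and that
$$\gamma k(\gamma)\le C_2(m+\log2n)\le2C_2n. \tag{7}$$

Next, $N_t\le U_\gamma\le U_{\gamma/2}\le(1+1/n)N_{t+k(\gamma/2)}$. By (6), the logarithm of the volume ratio in (4) is at most $\kappa k(\gamma/2)+1$. Substituting (4) into (7) gives
$$\gamma k(\gamma)\le C_3\Big(\sqrt{\kappa\,k(\gamma/2)}+\log2n\Big). \tag{8}$$

Let $\psi(\gamma)=\kappa/\gamma+\log2n$ and $\Theta=\sup_{0<\gamma\le1}\gamma k(\gamma)/\psi(\gamma)$. By (7), $\Theta$ is finite. Since $\psi(\gamma/2)\le2\psi(\gamma)$, we have $\kappa k(\gamma/2)\le4\Theta\psi(\gamma)^2$. Then (8) gives $\Theta\le C_3(2\sqrt\Theta+1)$, so $\Theta\le C_4$. In other words,
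$$\gamma k(\gamma)\le C_4(\kappa/\gamma+\log2n). \tag{9}$$

**Step 3: conclusion.** Fix $\Gamma=\max(8,4C_2)$. Choose $\gamma=\Gamma n/\sqrt{L\Delta}\le1$ and $k=k(\gamma)$. By (7), $k\le L/2$, so $u=t+k\le L$. Comparing weights,
$$N_{u+\Delta}\le e^{\gamma(k+\Delta)}U_\gamma\le2e^{\gamma(k+\Delta)}N_u .$$
The identity $N_{u+1}=\|(e_0,\mathcal AN_u)\|_p$ and the monotonicity of $\mathcal A$ carry this inequality from $u$ to $u+1$. It therefore holds at $u=L$. Finally, (9) gives
$$\gamma(k+\Delta)=O\big(n\sqrt{\Delta/L}+\log2n\big).\qquad∎$$

### A.3 Proof of Lemma 6

For $\sigma\ge0$, define
$$K(\sigma,x)=\min_{y\in V}\{U(x-y)+\sigma W(y)\}.$$
This is a seminorm in $x$, bounded by both $U$ and $\sigma W$, and equal to $U$ whenever $\sigma W\ge U$. It is nondecreasing in $\sigma$, while $K(\sigma,x)/\sigma$ is nonincreasing. These properties also make it jointly continuous.

**Construction.** Set $\sigma_0=0$, and write $K_i=K(\sigma_i,\cdot)$. Given $\sigma_{i-1}$, consider the compact set
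$$Z_i=\{z:\ U(z)=1,\ K_{i-1}(z)\le1/16\}.$$
If it is empty, stop with $m=i-1$. In that case $U\le16K_m$.

Otherwise, let $\sigma_i$ be the least $\sigma$ for which some $z\in Z_i$ has $K(\sigma,z)=1$, and let $z_i$ be such a vector. The minimum exists by compactness. The two monotonicity properties give $\sigma_i>0$ and $\sigma_{i-1}\le\sigma_i/16$.

**The construction stops within $n$ steps.** Suppose $m$ steps have been completed. By the Hahn–Banach theorem, there are linear functionals $\ell_i$ with $\ell_i(z_i)=1$ and $|\ell_i|\le K_i$. Since $z_i\in Z_i$, there are vectors $y_i$ with
$$U(z_i-y_i)+\sigma_{i-1}W(y_i)\le1/16 .$$
The matrix $H_{ji}=\ell_j(y_i)$ satisfies
$$H_{ii}\ge\frac{15}{16},\qquad |H_{ji}|\le U(y_i)\le\frac{17}{16},\qquad |H_{ji}|\le\sigma_jW(y_i)\le16^{-(i-j)}\ \ (j<i).$$
It is similar to the matrix with entries $4^{i-j}H_{ji}$. In each row of that matrix, the off-diagonal entries have absolute sum at most $\frac13+\frac{17}{48}=\frac{11}{16}$.

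By Gershgorin's theorem, every eigenvalue has modulus at least $\frac14$, so
$$|\det H|\ge4^{-m}. \tag{10}$$
The vectors $y_i$ are thus linearly independent, and $m\le n$.

**Proof of (2) and (3).** Fix $x\in V$ and $\sigma\in(\sigma_{i-1},\sigma_i)$. Let $y$ attain the minimum defining $K(\sigma,x)$, and put $z=x-y$. From
$$U(z)+\sigma W(y)=K(\sigma,x)\le K(\sigma,z)+\sigma W(y)$$
we get $K(\sigma,z)=U(z)$. By the minimality of $\sigma_i$, either $z=0$ or $z/U(z)\notin Z_i$. In both cases $U(z)\le16K_{i-1}(z)$. Moreover,
$$K_{i-1}(y)\le\sigma_{i-1}W(y)\le\frac{\sigma_{i-1}}{\sigma}K(\sigma,x)\le K_{i-1}(x).$$
The triangle inequality now gives $U(z)\le32K_{i-1}(x)$.

The seminorm $\mathcal A[K(\sigma,\cdot)]$ is bounded by both $\lambda U$ and $\nu\sigma W$. Therefore
$$\mathcal A[K(\sigma,\cdot)](x)\le\lambda U(z)+\nu\sigma W(y)\le\nu K(\sigma,x)+32(\lambda-1)K_{i-1}(x).$$
Letting $\sigma\uparrow\sigma_i$ proves (2).

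By induction on $k$, using monotonicity and subadditivity of $\mathcal A$,
$$\mathcal A^kK_m\le\sum_{j<m}\binom kj\nu^{k-j}\big(32(\lambda-1)\big)^jK_{m-j}.$$
Together with $K_i\le U\le16K_m$, this proves (3).

**Proof of (4).** If $U\le W$, then $\sigma_m\le1$, so $\sigma_j\le16^{-(m-j)}$. Let $n'=\dim V$ and $V_0=\bigcap_j\ker\ell_j$. By (10), every $x\in V$ is uniquely $\sum_ia_iy_i+w$ with $w\in V_0$. Measure volume in these coordinates. Let $v_0$ be the volume of $B_U\cap V_0$ within $V_0$, with $v_0=1$ if $V_0=\{0\}$.

The ball $B_U$ contains every point with $\frac{17}{16}\|a\|_1+U(w)\le1$. Since $\int_{\|a\|_1\le1}(1-\|a\|_1)^{n'-m}da=2^m(n'-m)!/n'!$, we obtain
$$\operatorname{vol}B_U\ge\Big(\frac{32}{17n}\Big)^mv_0 .$$

Every point of $B_W$ has $|(Ha)_j|\le\sigma_j$ for all $j$. By the Brunn–Minkowski inequality, the largest section of the symmetric body $B_W$ parallel to $V_0$ is the central one, and its volume is at most $v_0$. Using (10),
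$$\operatorname{vol}B_W\le\frac{\prod_j2\sigma_j}{|\det H|}\,v_0\le8^m\,4^{-m(m-1)}v_0 .$$
Hence $\log(\operatorname{vol}B_U/\operatorname{vol}B_W)\ge m\,(m-1-\log5n)$, which implies (4). ∎

## B Length Generalization for Hidden Markov Models

**Upper bounds in Theorem 1.** Take $f=\mathsf P-\mathsf Q$ and $p=1$. Every shift of $\mathsf P$ has the form $w\mapsto x^\top M_{w_1}\cdots M_{w_t}\mathbf 1$ with $x\in\mathbb R^s$, and similarly for $\mathsf Q$. So $f$ has rank at most $n=2s$. The errors $e_t(f)=2\,\mathrm{TV}_t$ are bounded and nondecreasing.

For (a), monotonicity gives $\mathrm{TV}_T\le\mathrm{Err}_{2T}(f)$ and $\mathrm{Err}_{L+1}(f)\le2\,\mathrm{TV}_L$. Theorem 5(a) yields
$$\mathrm{TV}_T\le2C^{2s}(2T/L)^{2s-1}\,\mathrm{TV}_L,$$
which is the claim after enlarging $C$. The last sentence of Theorem 5 gives the version for $L\ge2s-1$.

For (b), put $\Delta=\max(T-L,\lceil L/s^2\rceil)\le L$. Then
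$$N_{L+2\Delta}(f)\ge2\Delta\,\mathrm{TV}_T,\qquad N_L(f)\le2L\,\mathrm{TV}_L,\qquad L/\Delta\le s^2 .$$
Apply Theorem 5(b) at length $L+2\Delta\le3L$. Since $T-L\ge1$, we have $\Delta\le T-L+L/s^2$, and hence $s\sqrt{\Delta/L}\le s\sqrt\eta+1$. The assumption on $\eta$ gives $s^2/L\le s\sqrt\eta$. Together these prove the claim. ∎

**Upper bound in Theorem 3.** We use the minimum distance estimator (Devroye and Lugosi, 2001, Chapter 6). Given a finite family $\mathcal F$ and $q$ samples from a law $\mathsf P$, it returns, with probability at least $2/3$, a member of $\mathcal F$ whose total variation distance from $\mathsf P$ is at most
$$3\min_{\mathsf Q\in\mathcal F}\mathrm{TV}(\mathsf P,\mathsf Q)+O\big(\sqrt{\log(2|\mathcal F|)/q}\big).$$

Let $J=\lceil6(L+1)s|\Sigma|/\varepsilon_0\rceil$. Let $\mathcal F$ consist of the length-$L$ laws of all $s$-state HMMs whose parameters are multiples of $1/J$. Then $\log|\mathcal F|\le2s^2|\Sigma|\log(J+1)$.

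Rounding changes the initial distribution, and each state's joint law of emission and transition, by at most $s|\Sigma|/J$ in total variation. Coupling step by step shows that some member of $\mathcal F$ is within $\varepsilon_0/6$ of the target. With the stated number of samples, the selected HMM therefore has $\mathrm{TV}_L\le\varepsilon_0$, and so $\mathrm{TV}_T\le\varepsilon$. ∎

## C Length Generalization for Selective Linear RNNs

**Upper bound in Theorem 2(a).** Take $p=2$, and let $Y$ be the space of output-valued functions on $\Sigma$ with the $L^2(\mu)$ norm. For a word $w$, let $F(w)\in Y$ map a token $a$ to the difference of the two outputs after reading $wa$. Put $f(w)=\mu(w)^{1/2}F(w)$, where $\mu(w)$ is the product probability. Then
$$e_t(f)^2=\mathbb E\|y_{t+1}-y'_{t+1}\|^2,\qquad \mathrm{Err}_L(f)=R_L .$$

The value $F(w)$ is linear in the joint state $(h,h',1)$ after $w$, and each token acts linearly on that state. So $f$ has rank at most $n=2d+1$. Unrolling the recurrences and using $\rho\le1$ shows that the states have subexponential second moments. Hence $f$ is marginally stable, and Theorem 5(a) gives the claim. ∎

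**Upper bound in Theorem 2(b).** The constant coordinate of the joint state does not decay, so we remove it with one difference. Let $g$ vanish on the empty word, and set
$$g(aw)=\mu(aw)^{1/2}\big(F(aw)-F(w)\big).$$
Every shift of $g$ by a nonempty word is generated by a joint state whose last coordinate is zero. Thus $g$ has rank at most $n$, and $\limsup_te_t(g)^{1/t}\le e^{-1/\tau}$.

Since $(x_2,\dots,x_t)$ has the same law as $(x_1,\dots,x_{t-1})$, the triangle inequality gives, for $t\ge1$,
$$|e_t(f)-e_{t-1}(f)|\le e_t(g)\le e_t(f)+e_{t-1}(f). \tag{11}$$

The function $\tilde g(w)=e^{|w|/\tau}g(w)$ has the same rank as $g$ and is marginally stable. Let $L_0=\lceil2n\tau\rceil\le3n\tau$. For a large enough constant in the hypothesis, $L\ge2L_0$. For $t\ge L_0$, inequalities (5) and (11) give
$$e^{t/\tau}e_t(g)\le N_{t+1}(\tilde g)\le(2C_0t/L_0)^n\,e^{3n}\cdot2N_L(f).$$
Now $(t/L_0)^n\le e^{t/(2\tau)}$ and $N_L(f)=\sqrt L\,R_L$. Summing the geometric series,
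$$\sum_{t>L/2}e_t(g)\le C^n\,\tau\sqrt L\,e^{-L/(4\tau)}R_L\le R_L,$$
where the last step holds once $L$ is a large enough multiple of $\tau(d+\log\tau)$.

At least $L/2$ integers lie in $[\lfloor L/2\rfloor,L-1]$, so one of them satisfies $e_t(f)\le\sqrt2\,R_L$. Summing (11) from that index gives $e_u(f)\le(\sqrt2+1)R_L$ for every $u\ge L$. Hence $R_T\le3R_L$ for every $T\ge L$. ∎
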